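\documentclass[12pt]{article}
\usepackage{amsthm,amssymb,amsmath,mathrsfs}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,citecolor=blue]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\DeclareMathOperator{\vol}{vol}
\begin{document}

\title{Filter Dimension and Memory in Finite-Horizon Partially Observable Semi-Markov Games with Risk Probability Criteria}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper asks how much of the past must be remembered in a finite-horizon zero-sum partially observable semi-Markov game under the risk probability criterion. The known solution uses a filter for the unobserved state and the remaining goal. We consider games with finitely many states and actions whose sojourn densities are $\theta^{\alpha-1}$ times a positive Lipschitz function, for a common $\alpha\ge1$. To each game we attach a rational number $\rho\in[0,1]$. If $\rho=0$, the filter is finite-dimensional, and a number of memory states polynomial in $1/\varepsilon$ suffices for $\varepsilon$-optimal play. If $\rho>0$, the dimension of the filter grows linearly with the number of jumps. In that case $\exp(O(L^2/\ln L))$ states suffice, where $L=\ln(1/\varepsilon)$, and an exponent of this order is necessary in a companion game that shares the filter and ends with a single decision. If moreover the sojourn laws do not depend on the unobserved state, or if $\rho=1$, then the dimension after $n$ jumps is $\rho n+O(1)$ and the companion game needs $\exp\big((\frac{\rho}{4\alpha}+o(1))L^2/\ln L\big)$ states.
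\end{abstract}

\section{Introduction}\label{sec1}

Stochastic games under risk criteria are usually solved by enlarging the state until dynamic programming applies. The size of the enlargement depends on the criterion and on what the players observe. Under the probability criterion, player 1 minimizes, and player 2 maximizes, the probability that the total reward does not exceed a goal. With complete observation it is enough to add one real number, the remaining goal.

Under partial observation the remaining goal may itself be hidden. For the exponential criterion this causes little difficulty, since an unobserved component with finitely many values leads to a finite-dimensional information state \citep{james}. For general utility functions, \citet{bauerle} work with the joint conditional distribution of the unobserved state and the accumulated cost. \citet{wen} use the joint conditional distribution of the unobserved state and the remaining goal to solve finite-horizon partially observable semi-Markov games (POSMGs) under the probability criterion. They obtain a Shapley equation, a value and a Nash equilibrium. \citet{bhabak} use the same kind of filter for stopping games with a first-passage criterion. In these works the enlarged state is a probability measure on an infinite set, even if the model has only finitely many states. They show that this measure is sufficient, but do not ask how much of it is necessary.

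Two other lines of work bear on that question. Necessary conditions for finite-dimensional filters in discrete time were studied by \citet{sawitzki} and \citet{ferrante}, and \citet{elliott} found finite-dimensional filters for the conditional \emph{means} of occupation times of a hidden Markov chain. On the control side, \citet{kara} and \citet{subramanian} bound the loss caused by finite windows and approximate information states. \citet{kutay} bound the loss of a finite-memory controller from below by exhibiting beliefs that call for different actions. We know of no characterization of the POSMGs whose filter is finite-dimensional, and of no result on the order of the memory that their players need.

This paper answers both questions for finite POSMGs whose sojourn densities are $\theta^{\alpha-1}$ times a positive Lipschitz function (Assumption \ref{ass1}). The questions depend on the particular features of the model of \citet{wen}. With fixed sojourn times, a finite horizon contains only finitely many histories. With rewards that do not depend on the unobserved state, the remaining goal is known. When sojourn times are random and rewards are hidden, every jump can add a real parameter to the filter, while the deadline makes a large number of jumps very unlikely. The memory requirement results from the balance between these two effects.

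We first consider the sequences of reward rates that are compatible with a given sequence of $n$ observed transitions. The largest possible dimension of their linear span is $\rho n+O(1)$ for a rational number $\rho$ (Theorem \ref{thm1}). The filter is finite-dimensional exactly when $\rho=0$, and this can be tested in polynomial time (Theorem \ref{thm2}). Next, let $M(\varepsilon)$ be the number of memory states needed for $\varepsilon$-optimal play at a fixed horizon, and put $L=\ln(1/\varepsilon)$. We prove that $\ln M(\varepsilon)=O(L)$ if $\rho=0$, and that always
\[
\ln M(\varepsilon)\le\Big(\frac{\bar\rho}{4\alpha}+o(1)\Big)\frac{L^2}{\ln L}
\]
(Theorem \ref{thm3}). Here $\bar\rho\in[\rho,1]$ is a second rational number, which equals $\rho$ if the sojourn laws do not depend on the unobserved state. Conversely, every game with $\rho>0$ has a companion game in which the reverse inequality holds with $\rho$ in place of $\bar\rho$ (Theorem \ref{thm4}). In the companion game, chance selects the original actions and player 1 makes one decision at the end. Some modification is unavoidable, because the original game may have dominant actions. In fact no algorithm can tell whether a given game attains the bound (Proposition \ref{prop1}).

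The paper proceeds as follows. Section \ref{sec2} describes the model and the policies with finite memory. Section \ref{sec3} recalls the filter and the Shapley equation and constructs $\rho$. Section \ref{sec4} contains the dimension theorem and the memory bounds. Section \ref{sec5} concludes.

\section{Partially Observable Semi-Markov Games}\label{sec2}

We write $\mathscr P(U)$ for the probability measures on $U$, $\langle\cdot,\cdot\rangle$ for the Euclidean inner product, and $\vol$ for Lebesgue measure. A game $\Gamma$ consists of the objects
\[
\{E_X\times E_Y,\ A(x),\ B(x),\ Q,\ Q_0,\ r,\ T,\ \lambda\}.
\]
\begin{itemize}
\item $E_X$ and $E_Y$ are the finite sets of observed and unobserved states, and $k:=|E_Y|$.
\item $A(x)$ and $B(x)$ are the finite action sets of players 1 and 2.
\item $Q$ is the joint law of the sojourn time and the next state. We call an observed transition $e=(x,a,b,x')$ a \emph{letter}, and we suppose that
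\[
Q(d\theta,x',y'\mid x,y,a,b)=p_e(y,y')\,g_e(\theta\mid y,y')\,d\theta .
\]
Here $p_e(y,y')$ is the probability of jumping to $(x',y')$, and $g_e(\cdot\mid y,y')$ is a probability density.
\item $Q_0$ is the law of the initial pair $(X_0,Y_0)$, of which $X_0$ is observed.
\item $r(x,y,a,b)\ge0$ is the reward rate of player 1. We also write it as $r_e(y)$.
\item $T>0$ is the horizon and $\lambda>0$ is the goal.
\end{itemize}
The symbols $c,C$ denote positive constants that depend only on $\Gamma$, including $T$ and $\lambda$. They may change from line to line.

The players choose actions simultaneously at time $0$ and at each jump. Both see the observed states, the past actions and the past sojourn times. Neither sees the unobserved states or the rewards. A policy $\pi^i$ of player $i$ assigns a mixed action to every observed history in a Borel way. For $t\le T$, $x\in E_X$ and $\mu\in\mathscr P(E_Y\times\mathbb R)$, the risk is
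\[
F^{\pi^1,\pi^2}(t,x,\mu):=\mathbb P^{\pi^1,\pi^2}\Big(\int_0^t r(X(s),Y(s),A(s),B(s))\,ds\le\Lambda_0\Big),
\]
where $X_0=x$ and $(Y_0,\Lambda_0)$ has law $\mu$. Player 1 minimizes the risk and player 2 maximizes it. The game $\Gamma$ starts from $(T,X_0,\mu_0)$, where $\mu_0=Q_0(\cdot\mid X_0)\otimes\delta_\lambda$, and its risk is averaged over $X_0$. We denote the $n$-th letter and sojourn time by $e_n$ and $\theta_n$. The time and the goal that remain after the $n$-th jump are $t_n$ and $\Lambda_n$.

The Markov policies of \citet{wen} are functions of $n$, $t_n$, $x_n$ and the filter. We keep the first three arguments and replace the filter by a finite memory.

\begin{definition}
(a) An $M$-state policy has a private memory $\sigma_n\in\{1,\dots,M\}$ with $\sigma_0=1$. Its action is drawn from a stochastic kernel given $(n,t_n,x_n,\sigma_n)$. The next memory state $\sigma_{n+1}$ is drawn from a stochastic kernel given $(n,t_n,\sigma_n,e_{n+1},\theta_{n+1})$.

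(b) A policy is $\varepsilon$-optimal if it guarantees the value of $\Gamma$ up to $\varepsilon$ against every policy of the opponent. We let $M(\varepsilon)$ be the least $M$ for which both players have $\varepsilon$-optimal $M$-state policies.
\end{definition}

Our upper bounds use only deterministic memory updates. Our lower bounds allow random ones.

\section{Preliminaries}\label{sec3}

The following condition is in force throughout.

\begin{assumption}\label{ass1}
There is $\alpha\ge1$ such that, whenever $p_e(y,y')>0$, we have $g_e(\theta\mid y,y')=\theta^{\alpha-1}h_e(\theta\mid y,y')$ on $[0,T]$, where $h_e(\cdot\mid y,y')$ is positive and Lipschitz on $[0,T]$.
\end{assumption}

Exponential sojourn times with arbitrary rates satisfy it with $\alpha=1$. Gamma and Weibull times with a common shape $\alpha\ge1$ also satisfy it.

Choose $C_0$ so that all sojourn densities are at most $C_0\theta^{\alpha-1}/(\alpha-1)!$ on $[0,T]$, where $s!$ denotes the gamma function at $s+1$. By the beta integral, the functions $P_m(t):=(C_0t^\alpha)^m/(m\alpha)!$ satisfy
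\begin{equation}\label{conv}
\int_0^t\frac{C_0\theta^{\alpha-1}}{(\alpha-1)!}P_m(t-\theta)\,d\theta=P_{m+1}(t).
\end{equation}
Thus, under any policies, $m$ or more jumps occur within time $t$ with probability at most $P_m(t)$. In particular there is no explosion before the horizon.

Put $q_e(\theta\mid\mu):=\sum_{y,y'}\mu(\{y\}\times\mathbb R)\,p_e(y,y')g_e(\theta\mid y,y')$. Where this density is positive, Bayes' rule gives the updating operator
\[
\Upsilon_{e,\theta}\mu:=\frac1{q_e(\theta\mid\mu)}\int\sum_{y'}p_e(y,y')g_e(\theta\mid y,y')\,\delta_{(y',\,\lambda'-r_e(y)\theta)}\ \mu(dy,d\lambda').
\]
We use Theorems 1 and 3 of \citet{wen} in the following form, with the update written in terms of the density of the sojourn time. Up to the horizon, the filter $\mu_{n}=\Upsilon_{e_n,\theta_n}\mu_{n-1}$ is the conditional law of $(Y_n,\Lambda_n)$ given the observed history. The game started from $(t,x,\mu)$ has a value $V(t,x,\mu)$, and
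\begin{equation}\label{shapley}
\begin{split}
V(t,x,\mu)=\operatorname*{val}_{a,b}\Big[&\int\mathbb I_{\{r(x,y,a,b)t\le\lambda'\}}\,\bar Q(t\mid x,y,a,b)\,\mu(dy,d\lambda')\\
&+\sum_{x'}\int_0^tV(t-\theta,x',\Upsilon_{e,\theta}\mu)\,q_e(\theta\mid\mu)\,d\theta\Big].
\end{split}
\end{equation}
Here $e=(x,a,b,x')$, $\bar Q(t\mid\cdot)$ is the probability that the sojourn exceeds $t$, and $\operatorname{val}$ is the value of the matrix game. Optimal mixed actions in \eqref{shapley} can be chosen as Borel functions of $(t,x,\mu)$.

We now write the filter in terms of paths. A \emph{word} $w=e_1\cdots e_n$ is a sequence of letters $e_i=(x_{i-1},a_{i-1},b_{i-1},x_i)$. A path $(y_0,\dots,y_n)$ is \emph{compatible} with $w$ if $Q_0(x_0,y_0)\prod_ip_{e_i}(y_{i-1},y_i)>0$. We consider only words that have a compatible path. The \emph{reward vector} of such a path is
\[
\xi=\big(r_{e_1}(y_0),\dots,r_{e_n}(y_{n-1})\big)\in\mathbb R^n .
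\]
Let $\mathscr R(w)$ be the set of these vectors, so that $|\mathscr R(w)|\le k^n$. Let $\Delta_n:=\{\theta\in[0,T]^n:\sum_i\theta_i\le T\}$. After the word $w$ and the sojourn times $\theta\in\Delta_n$, the filter is
\begin{equation}\label{paths}
\mu_w(\theta)\ \propto\sum_{\text{compatible paths}}Q_0(x_0,y_0)\prod_{i=1}^n\Big[p_{e_i}(y_{i-1},y_i)h_{e_i}(\theta_i\mid y_{i-1},y_i)\Big]\,\delta_{(y_n,\,\lambda-\langle\xi,\theta\rangle)} .
\end{equation}

\begin{definition}
(a) A letter $e$ is \emph{revealing} if the densities $g_e(\cdot\mid y,y')$ with $p_e(y,y')>0$ do not all agree on $[0,T]$.

(b) Let $\bar{\mathscr R}(w)$ consist of $\mathscr R(w)$ and the $i$-th unit vector of $\mathbb R^n$ for each revealing letter $e_i$. Let $d(w)$ and $\bar d(w)$ be the dimensions of the spans of $\mathscr R(w)$ and $\bar{\mathscr R}(w)$. Their maxima over words of length $n$ are denoted by $d_n$ and $\bar d_n$.
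\end{definition}

The factors $h_{e_i}$ of letters that are not revealing cancel when \eqref{paths} is normalized. We shall also use the following fact. Every finite set of vectors contains a basis of its span in which all its members have coordinates in $[-1,1]$. By Cramer's rule, any basis of \emph{maximal volume} has this property.

The next proof expresses $d_n$ through the degrees of a linearly recurrent sequence of polynomials. It uses the transfer-matrix method \citep[Section 4.7]{stanley}. Degrees of recurrent sequences are studied in much greater generality by \citet{garoufalidis}.

\begin{theorem}\label{thm1}
There are rational numbers $0\le\rho\le\bar\rho\le1$ such that $d_n=\rho n+O(1)$ and $\bar d_n=\bar\rho n+O(1)$. If the reward rates are rational, both numbers can be computed from these rates, the supports of $Q_0$ and of the $p_e$, and the list of revealing letters.
\end{theorem}

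\begin{proof}
\emph{Step 1: a quadratic form.} Fix a word $w$ of length $n\ge1$. Let $S_i$ be the set of values of $y_i$ on compatible paths, and let
\[
J_i:=\{(y,y')\in S_{i-1}\times S_i:\ p_{e_i}(y,y')>0\}.
\]
The compatible paths are exactly those with $(y_{i-1},y_i)\in J_i$ for all $i$, and every pair in $J_i$ lies on one of them. For $v=(\varphi_0,\vartheta_1,\varphi_1,\dots,\vartheta_n,\varphi_n)$ with $\varphi_i\in\mathbb R^{E_Y}$ and $\vartheta_i\in\mathbb R$, define a symmetric matrix $H_w$ by
\begin{equation}\label{form}
\begin{split}
\langle v,H_wv\rangle={}&|\varphi_0|^2+|\varphi_n|^2+\sum_{i=0}^n\sum_{y\notin S_i}\varphi_i(y)^2\\
&+\sum_{i=1}^n\sum_{(y,y')\in J_i}\big(\varphi_i(y')-\varphi_{i-1}(y)-\vartheta_ir_{e_i}(y)\big)^2 .
\end{split}
\end{equation}
Suppose that $v\in\ker H_w$. Along every compatible path, $\varphi_i(y_i)$ is then the partial sum $\sum_{j\le i}\xi_j\vartheta_j$. So $\vartheta$ determines $v$ and is orthogonal to $\mathscr R(w)$. Conversely, let $\vartheta$ be orthogonal to $\mathscr R(w)$. Two compatible paths that meet at step $i$ have the same partial sum there, because both can be completed by the same continuation. These partial sums define an element of $\ker H_w$. Hence $\dim\ker H_w=n-d(w)$, and $H_w$ has rank $k(n+1)+d(w)$.

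Since $H_w$ is positive semidefinite, the polynomial $\det(I+zH_w)$ has nonnegative coefficients, and its degree is the rank of $H_w$. Therefore
\begin{equation}\label{degree}
f_n(z):=\sum_{|w|=n}\det(I+zH_w)\qquad\text{has degree}\qquad k(n+1)+d_n .
\end{equation}

\emph{Step 2: a linear recurrence.} Write $S_i=S_i^+\cap S_i^-$. Here $S_i^+$ is the set of states reachable along $e_1\cdots e_i$ from the support of $Q_0(x_0,\cdot)$, and $S_i^-$ is the set of states from which $e_{i+1}\cdots e_n$ can be followed. The set $S_i^+$ is determined by $(S^+_{i-1},e_i)$. The set $S^-_{i-1}$ is determined by $(S_i^-,e_i)$, and $S_n^-=E_Y$. So the words of length $n$ correspond bijectively to the walks of length $n$, with prescribed sets of initial and final vertices, in a fixed finite graph. Its vertices are the triples $(x,S^+,S^-)$ with $S^+\cap S^-\ne\emptyset$, and its edges are labelled by letters.

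Group the variables into block $0$, which is $\varphi_0$, and blocks $i=1,\dots,n$, which are $(\vartheta_i,\varphi_i)$. Then $H_w$ is block tridiagonal. For $0<i<n$, its $i$-th block row is determined by steps $i$ and $i+1$ of the walk. The first and last block rows are determined by the first and last steps.

Expand $\det(I+zH_w)$ along its rows, from the top. In a nonzero term, once block row $i$ has been treated, all columns of the blocks before $i$ have been used, and no column of the blocks after $i+1$ has been used. Choosing a column contributes the sign $(-1)^j$, where $j$ is the number of unused columns to its left. To continue the expansion it is therefore enough to know step $i+1$ of the walk and which columns of blocks $i$ and $i+1$ are unused. This information ranges over a finite set that does not depend on $n$. Summing over walks and expansions gives
\[
f_n(z)=u_0(z)^{\top}K(z)^{n-1}u_1(z)
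\]
for a fixed matrix $K$ and fixed vectors $u_0,u_1$ with polynomial entries.

\emph{Step 3: degrees.} The Puiseux series in $1/z$ that converge for large real $z$ form an algebraically closed field. Each nonzero element $\beta$ has a rational degree, and $|\beta(z)|\,z^{-\deg\beta}$ has a positive limit as $z\to\infty$. By Step 2, for all large $n$,
\[
f_n=\sum_jc_j(n)\beta_j^n ,
\]
where the $\beta_j$ are distinct nonzero elements of this field and the $c_j$ are nonzero polynomials in $n$ over it. The sum is not empty, since $f_n(0)\ge1$. Let $\beta_1$ have the largest degree, and define $\rho:=\deg\beta_1-k$. Then $\deg f_n\le(k+\rho)n+C$, so $d_n\le\rho n+C$ by \eqref{degree}.

Let $m_j$ be the degree of $c_j$ in $n$, and let $\mathsf E$ be the shift $n\mapsto n+1$. Applying $(\mathsf E-\beta_1)^{m_1}\prod_{j\ne1}(\mathsf E-\beta_j)^{m_j+1}$ to the last display gives
\begin{equation}\label{isolate}
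\sum_{l=0}^mb_l\,f_{n+l}=b\,\beta_1^n\qquad\text{for all large }n,
\end{equation}
where $b\ne0$ and $m,b,b_0,\dots,b_m$ do not depend on $n$. Hence $d_{n+l}\ge\rho n-C$ for some $l\le m$. Deleting the last letter of a word lowers $d(w)$ by at most one, so $d_n\ge d_{n+l}-l\ge\rho n-C$.

For $\bar d_n$, add $\vartheta_i^2$ to \eqref{form} for every revealing letter $e_i$ and repeat the proof. The inequalities between the rates follow from $0\le d_n\le\bar d_n\le n$. Finally, the $1/\beta_j$ are the poles of the rational function $s\mapsto\sum_nf_ns^n$. For rational rewards this function can be computed in lowest terms from Step 2, and the degrees of its poles are read from the Newton polygon of its denominator.
\end{proof}

For the lower bound on memory we need a quantitative form of Theorem \ref{thm1}. For a word $w$ of length $n$, put
\[
N_w(\eta):=\Big\{\vartheta\in\mathbb R^n:\ \sum_i|\vartheta_i|\le T,\ \ |\langle\xi,\vartheta\rangle|\le\eta\ \text{ for all }\xi\in\mathscr R(w)\Big\}.
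\]

\begin{lemma}\label{lem1}
For every integer $n_1\ge C$ and every $0<\eta\le c$, there is a word $w$ of length $n\in[n_1,n_1+C]$ such that $\vol N_w(\eta)\le C^n\eta^{\rho n-C}$.
\end{lemma}

\begin{proof}
Evaluate \eqref{isolate} at $n_1$ and $z=\eta^{-2}$. Only the finitely many series $b,b_l,\beta_1$ have to converge there, so this is possible for all $\eta\le c$. We find $n\in[n_1,n_1+m]$ with $f_n(z)\ge c^nz^{(k+\rho)n-C}$. There are at most $C^n$ words of length $n$, so one of them satisfies
\[
\det(I+zH_w)\ge c^nz^{(k+\rho)n-C}.
\]
For each $i$ and each $y\in S_i$, fix a compatible path with $y_i=y$, and let $\varphi^\vartheta_i(y)$ be its partial sum $\sum_{j\le i}\xi_j\vartheta_j$. Put $\varphi_i^\vartheta(y)=0$ for $y\notin S_i$.

Let $\vartheta\in N_w(\eta)$. The partial sums of two compatible paths that meet at step $i$ then differ by at most $2\eta$. If every coordinate of $\varphi-\varphi^\vartheta$ lies in $[-\eta,\eta]$, each of the $O(n)$ scalar squares in \eqref{form} is thus at most $16\eta^2$. Also $|v|^2\le Cn$. Hence
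\[
e^{-Cn}(2\eta)^{k(n+1)}\vol N_w(\eta)\le\int e^{-\langle v,(I+zH_w)v\rangle}\,dv\le C^n\det(I+zH_w)^{-1/2}.
\]
The right side is at most $C^n\eta^{(k+\rho)n-C}$, which proves the lemma.
\end{proof}

\section{Dimension Theorem and Memory Bounds}\label{sec4}

For a word $w$ of length $n$, let $D(w)$ be the least $m$ for which there is a continuous map $\Xi:\Delta_n\to\mathbb R^m$ such that $\mu_w(\theta)$ is a function of $\Xi(\theta)$. We call $D_n:=\max_{|w|=n}D(w)$ the dimension of the filter after $n$ jumps. The map $\Xi$ need not be recursive, so lower bounds on $D_n$ apply in particular to continuous recursive filters.

\begin{theorem}\label{thm2}
(Dimension Theorem) Under Assumption \ref{ass1}, the following hold.

(a) For all $n$, $\rho n-C\le D_n\le\bar\rho n+C$.

(b) The following are equivalent: (i) $\rho=0$; (ii) $\sup_w|\mathscr R(w)|<\infty$; (iii) the filter has a bounded number of atoms; (iv) $\sup_nD_n<\infty$.

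(c) Condition (ii) can be decided in polynomial time from the supports of $Q_0$ and of the $p_e$ and the pattern of equalities among the reward rates.
\end{theorem}

\begin{proof}
(a) By \eqref{paths}, the orthogonal projection of $\theta$ on the span of $\bar{\mathscr R}(w)$ determines $\mu_w(\theta)$. So $D(w)\le\bar d(w)$.

Choose an interior point $\theta^0$ of $\Delta_n$ at which the numbers $\langle\xi,\theta^0\rangle$, $\xi\in\mathscr R(w)$, are distinct. Their order is constant on a small ball around $\theta^0$. On this ball, the support of $\mu_w(\theta)$ therefore determines each $\langle\xi,\theta\rangle$. So every admissible $\Xi$ is injective on the intersection of the ball with $\theta^0+\operatorname{span}\mathscr R(w)$. Invariance of domain gives $D(w)\ge d(w)$. Now apply Theorem \ref{thm1}.

(b) Some $d(w)$ coordinates determine a vector in the span of $\mathscr R(w)$, and each coordinate of a reward vector takes at most $k$ values. Thus
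\[
d(w)\le|\mathscr R(w)|\le k^{d(w)},
\]
and Theorem \ref{thm1} shows that (i) and (ii) are equivalent. The filter has at most $k|\mathscr R(w)|$ atoms, and at $\theta^0$ it has at least $|\mathscr R(w)|$. So (ii) and (iii) are equivalent. Under (ii), let $\Xi$ list the location $\lambda-\langle\xi,\theta\rangle$ and the total weight of each pair $(y_n,\xi)$ in \eqref{paths}. This gives (iv). Finally, (iv) implies (i) by part (a).

(c) Consider the finite transducer with states $(x,y)$ in which the support of $Q_0$ is initial and all states are final. Whenever $p_e(y,y')>0$, it may move from $(x,y)$ to $(x',y')$, reading $e$ and writing the symbol $r_e(y)$. Condition (ii) says that the number of outputs per input word is bounded, that is, that the transducer is finite-valued. This property is decidable in polynomial time \citep{weber}.
\end{proof}

When $\rho=0$, the operator $\Upsilon$ acts on a bounded list of atoms and weights, so the finite-dimensional filter is also recursive. Here are four examples.
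\begin{itemize}
\item If the unobserved state never changes, or if $r$ does not depend on it, then $\rho=0$.
\item Suppose that all $p_e(y,y')$ are positive and some $r(x,\cdot,a,b)$ is not constant. Repeating the letter $(x,a,b,x)$ shows that $\rho=\bar\rho=1$.
\item A machine earns at rate $1$ until it fails, and at each jump it may fail without being noticed. The reward vectors are $(1,\dots,1,0,\dots,0)$. So $\rho=1$, although the filter has only $O(n)$ atoms.
\item Let the observed state run through a cycle of length $m$, and redraw the unobserved state by a fair coin at each jump. If the reward depends on the coin at exactly $j$ positions of the cycle, then $\rho=j/m$. So every rational number in $[0,1]$ occurs.
\end{itemize}

We turn to approximate play. The risk is not continuous in the remaining goal, and the next lemma locates its discontinuities. Signs take the three values $-,0,+$.

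\begin{lemma}\label{lem2}
Let $t\le T$. Suppose that $\lambda'-ut$ and $\lambda''-ut$ have the same sign for every value $u$ of $r$. Then, for all $x,y$ and all policies,
\[
\big|F^{\pi^1,\pi^2}(t,x,\delta_{(y,\lambda')})-F^{\pi^1,\pi^2}(t,x,\delta_{(y,\lambda'')})\big|\le C|\lambda'-\lambda''| .
\]
\end{lemma}

\begin{proof}
Let $\lambda'<\lambda''$. The difference is the probability that the total reward lies in $(\lambda',\lambda'']$. By the sign condition, this cannot happen if the reward rate stays constant.

Otherwise there are $m\ge1$ jumps before time $t$, and the successive rates $u_0,\dots,u_m$ are not all equal. Fix one of the at most $C^m$ sequences of states and actions. On this event, $(\theta_1,\dots,\theta_m)$ has a subprobability density bounded by $C^m$, since $\alpha\ge1$. The total reward is
\[
u_mt+\sum_{i=1}^m(u_{i-1}-u_m)\theta_i,
\]
and some $\theta_i$ has a coefficient of modulus at least $c$. So the relevant subset of $\Delta_m$ has volume at most $C(\lambda''-\lambda')T^{m-1}/(m-1)!$. Summing over the sequences and over $m$ proves the lemma.
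\end{proof}

\begin{lemma}\label{lem3}
Let $w$ have length $n\ge1$, and let $0<\delta\le1$. Then $\Delta_n$ has a partition into at most $e^{Cn^2}\delta^{-\bar d(w)}$ $\sigma$-compact cells with the following property. If $\theta$ and $\theta'$ lie in one cell and have the same sum $T-t$, then
\begin{equation}\label{close}
\big|F^{\pi^1,\pi^2}(t,x_n,\mu_w(\theta))-F^{\pi^1,\pi^2}(t,x_n,\mu_w(\theta'))\big|\le\delta
\end{equation}
for all policies, and the same bound holds for $V$. If $\rho=0$, then $C\delta^{-C}$ cells suffice.
\end{lemma}

\begin{proof}
Put $\eta:=\delta/(C_1n^2)$ for a large constant $C_1$. Choose a basis of maximal volume in $\bar{\mathscr R}(w)$, and divide $\Delta_n$ according to the integer parts of $\langle\xi,\theta\rangle/\eta$ for the basis vectors $\xi$. This gives at most $(C/\eta)^{\bar d(w)}$ sets. Within each of them, $|\langle\xi,\theta-\theta'\rangle|\le n\eta$ for all $\xi\in\bar{\mathscr R}(w)$. So each location in \eqref{paths} moves by at most $n\eta$, and so does the sojourn time of each revealing letter. The functions $\ln h_e$ are Lipschitz. Hence the normalized path weights change by at most $Cn^2\eta$ in total variation.

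Divide further according to the signs of the affine functions
\begin{equation}\label{signs}
\theta\mapsto\lambda-\langle\xi,\theta\rangle-u\Big(T-\sum_i\theta_i\Big),\qquad\xi\in\mathscr R(w),\quad u\text{ a value of }r .
\end{equation}
A family of $m$ affine functions on $\mathbb R^n$ has at most $(2m+1)^n$ sign patterns. Here $m\le Ck^n$, which gives the stated number of cells. Each cell is defined by finitely many strict or weak inequalities between continuous functions, so it is $\sigma$-compact.

For fixed policies the risk is linear in $\mu$. Lemma \ref{lem2} therefore bounds the left side of \eqref{close} by $Cn^2\eta\le\delta$. Taking the infimum and supremum over policies gives the bound for $V$.

If $\rho=0$, the number of pairs $(y_n,\xi)$ is bounded, by Theorem \ref{thm2}. In that case we record their locations and weights to precision $\delta/C_1$, together with the boundedly many signs \eqref{signs}.
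\end{proof}

The policy below stores the filter less precisely as the number of jumps increases. This is affordable because later stages are reached with smaller probability. The backward induction on the errors is of the kind used by \citet{subramanian}.

\begin{theorem}\label{thm3}
Suppose that Assumption \ref{ass1} holds, and let $L=\ln(1/\varepsilon)\to\infty$.

(a) If $\rho=0$, then $M(\varepsilon)\le\varepsilon^{-C}$.

(b) In all cases, $\displaystyle\ln M(\varepsilon)\le\Big(\frac{\bar\rho}{4\alpha}+o(1)\Big)\frac{L^2}{\ln L}$.
\end{theorem}

\begin{proof}
Let $N$ be the least integer with $P_N(T)\le\varepsilon/2$. Stirling's formula gives $\ln P_n(T)=-\alpha n\ln n+O(n)$, so $N=O(L/\ln L)$. For $1\le n<N$, put
\[
\delta_n:=\frac{\varepsilon}{4NP_n(T)}<1,\qquad\text{so that}\qquad\ln\frac1{\delta_n}=L-\alpha n\ln n+O(N).
\]
For each word of length $n$, take the partition of Lemma \ref{lem3} with $\delta=\delta_n$. On each cell, the map $\theta\mapsto\sum_i\theta_i$ has a Borel right inverse. To obtain one, write the cell as a countable union of compact sets, take the first of them that contains a point with the given sum, and take the lexicographically least such point.

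We define a policy of player 1. At stage $n<N$, its memory holds the word $w$ and a cell. The right inverse, evaluated at $T-t_n$, gives a point $\tilde\theta$ of that cell. The player uses an optimal mixed action of \eqref{shapley} at $(t_n,x_n,\tilde\mu)$, where $\tilde\mu:=\mu_w(\tilde\theta)$. At stage $0$ we take $\tilde\mu=\mu_0$. After a jump with letter $e$ and sojourn time $s\le t_n$, the memory becomes the word $we$ and the cell that contains $(\tilde\theta,s)$. This vector has sum $T-t_{n+1}$, so the construction can continue. From stage $N$ on, the player uses fixed actions.

We claim the following for every $n<N$. If this policy is continued from stage $n$ with remaining time $t$, and if $(Y_n,\Lambda_n)$ really has law $\tilde\mu$, then against any policy of player 2 the risk is at most $V(t,x_n,\tilde\mu)+\varepsilon_n(t)$, where
\[
\varepsilon_n(t):=P_{N-n}(t)+2\sum_{n<i<N}\delta_iP_{i-n}(t).
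\]
For $n=N-1$ this follows from \eqref{shapley}, since a further jump has probability at most $P_1(t)$. Let $n<N-1$, and suppose that the claim holds for $n+1$. After a jump $(e,s)$, the conditional law is $\Upsilon_{e,s}\tilde\mu=\mu_{we}(\tilde\theta,s)$. The point selected at stage $n+1$ lies in the same cell as $(\tilde\theta,s)$ and has the same sum. We apply \eqref{close}, then the claim for $n+1$, and then \eqref{close} for $V$. This bounds the conditional risk by
\[
V(t-s,x_{n+1},\Upsilon_{e,s}\tilde\mu)+2\delta_{n+1}+\varepsilon_{n+1}(t-s).
\]
Integrating, and using \eqref{shapley} and \eqref{conv}, proves the claim for $n$. Since $\varepsilon_0(T)\le\varepsilon$, the policy is $\varepsilon$-optimal. The argument for player 2 is the same with the inequalities reversed.

It remains to count the states. Their labels can be reused at each stage, and there are at most $C^n$ words of length $n$. If $\rho=0$, Lemma \ref{lem3} gives $\ln M(\varepsilon)\le C(N+L)$, which is (a). In general, Lemma \ref{lem3} and Theorem \ref{thm1} give
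\begin{align*}
\ln M(\varepsilon)&\le\max_{1\le n<N}\Big\{Cn^2+(\bar\rho n+C)\ln\frac1{\delta_n}\Big\}\\
&\le\bar\rho\,\max_{n\ge1}\,n(L-\alpha n\ln n)+O(N^2+L).
\end{align*}
For $n\le L/\ln^2L$, the expression being maximized is at most $L^2/\ln^2L$. For larger $n$ we have $\ln n\ge(1-o(1))\ln L$, so it is at most $(1+o(1))L^2/(4\alpha\ln L)$. This proves (b).
\end{proof}

For the converse, we define the \emph{companion game} $\Gamma^+$. It has the same horizon and goal as $\Gamma$. Its final decision compares a conditional probability with a random threshold, in the manner of the elicitation method of \citet{becker}.
\begin{itemize}
\item Whenever $\Gamma$ would start at or jump to an observed state $x$, chance publicly picks an element of $(A(x)\times B(x))\cup\{\mathrm{stop}\}$ uniformly. This element becomes part of the observed state. In the state $(x,a,b)$, the reward and the next transition are those of $\Gamma$.
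\item From $(x,\mathrm{stop})$ the process passes through new observed states I, II and III, in this order. The reward rate is zero in $(x,\mathrm{stop})$, I and II. From the stop onwards, all sojourn times are independent gamma variables of shape $\alpha$ and scale $1$.
\item Let $U$ be the sojourn time in II, and let $\zeta$ be $20U/T-1$ truncated to $[0,1]$. On entering III, the unobserved state is redrawn from $\{1,2,3\}$ with probabilities $\frac{3-\zeta}8,\frac14,\frac{3+\zeta}8$. (If $k<3$, we add copies of an existing unobserved state, which are not reached earlier.)
\item In III, player 1 chooses $a\in\{1,2\}$. For $y=1,2,3$, the reward rates are $\frac\lambda T(0,2,6)$ if $a=1$, and $\frac\lambda T(6,6,0)$ if $a=2$. All later jumps lead to an observed state $\mathrm{IV}_a$ and preserve $y$ and the reward rate.
\end{itemize}
The players have no other choices. The game $\Gamma^+$ satisfies Assumption \ref{ass1} with the same $\alpha$, and until the stop its filter is that of $\Gamma$. The final part adds at most one to $d(w)$ and at most two to $\bar d(w)$. So $\Gamma^+$ has the same $\rho$ and $\bar\rho$ as $\Gamma$. We write $M^+(\varepsilon)$ for its memory requirement.

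\begin{theorem}\label{thm4}
Suppose that Assumption \ref{ass1} holds and $\rho>0$, and let $L=\ln(1/\varepsilon)\to\infty$.

(a) We have
\[
\Big(\frac{\rho}{4\alpha}-o(1)\Big)\frac{L^2}{\ln L}\le\ln M^+(\varepsilon)\le\Big(\frac{\bar\rho}{4\alpha}+o(1)\Big)\frac{L^2}{\ln L}.
\]

(b) If $\Gamma$ has no revealing letter, or if $\rho=1$, then $\displaystyle\ln M^+(\varepsilon)\sim\frac{\rho L^2}{4\alpha\ln L}$.
\end{theorem}

\begin{proof}
The upper bound is Theorem \ref{thm3}(b). Part (b) follows from (a), since $\rho=\bar\rho$ in both cases. It remains to prove the lower bound.

Fix $\gamma\in(0,1/2)$. Put $\eta:=\varepsilon^{1/2-\gamma}$ and $n_1:=\lfloor L/(2\alpha\ln L)\rfloor$, and take $w$ and $n$ from Lemma \ref{lem1}. Then
\begin{equation}\label{scale}
c^nn^{-\alpha n}=\varepsilon^{1/2+o(1)} .
\end{equation}
Consider an $\varepsilon$-optimal $M$-state policy of player 1. The only decision is the one in III. So the risk of this policy exceeds the value by the expected \emph{regret}, which is the conditional risk of the chosen action minus that of the better action.

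\emph{Step 1: a set of histories.} Put $\tau:=\min\{T/10,\ \lambda/(2\max r)\}$, with the maximum taken in $\Gamma$, and let $\mathscr B:=[\frac\tau{2n},\frac\tau n]^n$. Let $s_1$ and $s_3$ be the times of entering I and III. Consider the event that the word $w$ occurs with sojourn times $\theta\in\mathscr B$, that chance then picks stop, and that
\[
s_1\in[0.2T,\,0.3T],\qquad U\in[0.05T,\,0.1T],\qquad s_3\in[0.45T,\,0.8T].
\]
Put $z:=\lambda(2s_3/T-1)$. On this event $(z,\zeta)$ ranges over $[-0.1\lambda,0.6\lambda]\times[0,1]$. The three sojourn times after the stop lie in $[0.05T,T]$, and each of the first $n$ has density at least $cn^{1-\alpha}$. Hence the joint subprobability density of $(\theta,s_1,z,\zeta)$ on this event is at least $c^nn^{-\alpha n}$ times the uniform probability density on the product of their ranges.

\emph{Step 2: the regret.} Let $G_\theta$ be the conditional distribution function of the reward earned before the stop. By \eqref{paths}, it is a step function whose jumps are at the points $\langle\xi,\theta\rangle\in[0,\lambda/2]$, $\xi\in\mathscr R(w)$. Each jump has size at least $\kappa^n$, for a constant $\kappa>0$.

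On our event, the final rates $0$, $2\lambda/T$ and $6\lambda/T$ give the risks $1$, $G_\theta(z)$ and $0$. The two actions therefore have conditional risks
\[
\frac{3-\zeta}8+\frac{G_\theta(z)}4\qquad\text{and}\qquad\frac{3+\zeta}8,
\]
whose difference is $(G_\theta(z)-\zeta)/4$. Call a Borel function $\beta(z,\zeta)\in[0,1]$ a \emph{rule}; it gives the probability of action 1. Its integrated regret is one quarter of
\[
\ell(\beta,\theta):=\iint\Big[\beta\,(G_\theta(z)-\zeta)^++(1-\beta)\,(\zeta-G_\theta(z))^+\Big]\,d\zeta\,dz .
\]
Once $s_1$ is fixed, the memory state $\sigma$ on entering I determines a rule $\beta_{\sigma,s_1}$, after averaging over the later memory updates. Given the history up to time $s_1$, the state $\sigma$ is independent of $(z,\zeta)$. Step 1 thus gives
\begin{equation}\label{regret}
\varepsilon\ \ge\ c^nn^{-\alpha n}\ \mathbb E\min_{\sigma\le M}\ell(\beta_{\sigma,s_1},\theta),
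\end{equation}
where $\theta$ and $s_1$ are independent and uniform on their ranges.

\emph{Step 3: one rule serves few histories.} If $\zeta$ lies between $G_\theta(z)$ and $G_{\theta^0}(z)$, the integrands of $\ell(\beta,\theta)$ and $\ell(\beta,\theta^0)$ add up to at least the distance from $\zeta$ to the nearer of these two numbers. Hence
\begin{equation}\label{pair}
\ell(\beta,\theta)+\ell(\beta,\theta^0)\ge\frac14\int\big(G_\theta(z)-G_{\theta^0}(z)\big)^2dz .
\end{equation}
Put $\eta':=\eta/(2n)$. Say that $\beta$ \emph{serves} $\theta\in\mathscr B$ if $\ell(\beta,\theta)<\kappa^{2n}\eta'/32$. Suppose that $\beta$ serves some $\theta^0$, and let $Z$ be the set of jump points of $G_{\theta^0}$, so that $|Z|\le k^n$.

If $\beta$ also serves $\theta$, then every jump point $\langle\xi,\theta\rangle$ is within $\eta'$ of $Z$. Otherwise $G_{\theta^0}$ is constant on the interval of radius $\eta'$ around that point. The monotone function $G_\theta$ then differs from it by at least $\kappa^n/2$ on one half of the interval. The right side of \eqref{pair} would be at least $\kappa^{2n}\eta'/16$, a contradiction.

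Choose a basis of maximal volume in $\mathscr R(w)$. Classify the points $\theta$ served by $\beta$ according to a nearest element of $Z$ to $\langle\xi,\theta\rangle$, for each basis vector $\xi$. There are at most $k^{n^2}$ classes. Two points $\theta,\theta'$ of one class satisfy $|\langle\xi,\theta-\theta'\rangle|\le2n\eta'=\eta$ for all $\xi\in\mathscr R(w)$. So each class lies in a translate of $N_w(\eta)$. By Lemma \ref{lem1}, the set served by $\beta$ has volume at most $k^{n^2}C^n\eta^{\rho n-C}$.

\emph{Step 4: counting.} Suppose that $Mk^{n^2}C^n\eta^{\rho n-C}\le\frac12\vol\mathscr B$. For every $s_1$, at least half of $\mathscr B$ is then served by none of the $M$ rules. By \eqref{regret} and \eqref{scale},
\[
\varepsilon\ge c^nn^{-\alpha n}\eta=\varepsilon^{1-\gamma+o(1)},
\]
which is false for small $\varepsilon$. Since $\vol\mathscr B=(\tau/(2n))^n$, we conclude that
\[
\ln M\ge(\rho n-C)\Big(\frac12-\gamma\Big)L-O(n^2)=\big(1-2\gamma-o(1)\big)\frac{\rho L^2}{4\alpha\ln L}.
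\]
As $\gamma$ was arbitrary, the proof is complete.
\end{proof}

The rate $\rho$ is a property of the filter, and it is computable for rational rewards. Whether the players of a particular game need the information in the filter is a different matter.

\begin{proposition}\label{prop1}
Consider games that satisfy Assumption \ref{ass1} with $\alpha=\rho=1$. No algorithm distinguishes those with $M(\varepsilon)=1$ for all $\varepsilon$ from those with $\ln M(\varepsilon)\sim L^2/(4\ln L)$. This holds even for a family in which only the finite state sets and some rational transition probabilities vary.
\end{proposition}

\begin{proof}
Let $\mathscr A$ be a probabilistic finite automaton with rational transition probabilities. It is undecidable whether $\mathscr A$ accepts some input with probability above $9/10$, even under the promise that otherwise it accepts every input with probability at most $1/10$ \citep{madani}.

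Let $\Gamma$ be the failing machine, with failure probability $1/2$, unit exponential sojourn times and $T=\lambda=1$. Precede $\Gamma^+$ by a phase with zero reward and unit exponential sojourn times. At each jump of this phase, chance makes a public uniform choice between ending the phase and feeding one of the input symbols to an unobserved copy of $\mathscr A$. The state of $\mathscr A$ is then frozen. Add a third action in III. If $\mathscr A$ has accepted, actions 1 and 2 have their former rates and action 3 has rate $0$. If it has rejected, actions 1 and 2 have rate $0$ and action 3 has rate $6$. The new game has $\rho=\bar\rho=1$.

Let $q$ be the conditional probability of acceptance. Let $R_0\ge R_6$ be the conditional risks in III under the final rates $0$ and $6$. Action 3 has risk $qR_0+(1-q)R_6$, and the other actions have risk at least $(1-q)R_0+qR_6$. If $q\le1/10$ for all inputs, action 3 is always optimal, and $M(\varepsilon)=1$.

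Otherwise, with a fixed positive probability, the first phase ends before time $0.05$ after reading a fixed input with $q>9/10$. Condition on the history of that phase, and consider the event in Step 1 of the preceding proof. There action 3 has risk $q$, and action 2 has risk at most $1/10+1/2$. So replacing action 3 by action 2 only lowers the regret. The risks of actions 1 and 2 differ by $q(G_\theta(z)-\zeta)/4$. The proof of Theorem \ref{thm4} therefore applies with different constants, and Theorem \ref{thm3} gives the matching upper bound.
\end{proof}

\section{Conclusion}\label{sec5}

We have classified the filters of finite POSMGs with the risk probability criterion under Assumption \ref{ass1}. The filter of the unobserved state and the remaining goal either has boundedly many atoms, or has a dimension that grows linearly with the number of jumps. In the first case, polynomially many memory states suffice for $\varepsilon$-optimal play. In the second, $\exp(O(L^2/\ln L))$ states suffice, and the companion game requires an exponent of this order. Its leading constant is $\rho/(4\alpha)$ whenever $\rho=\bar\rho$.

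Two questions remain open. When $0<\rho<\bar\rho$, the sojourn times affect the weights of the atoms as well as their locations, and our bounds determine the order of $\ln M^+(\varepsilon)$ but not its constant. Also, our horizon is fixed. It would be interesting to classify the memory requirement when $T$ and $1/\varepsilon$ grow together.

\end{document}
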